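\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{A Spectral Law for the Communication Complexity\\ of Distributed Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study ridge regression with $n$ samples whose features are partitioned among $m$ machines, each sending $B$ bits per round. Let $\sigma_1\ge\dots\ge\sigma_n$ be arbitrary upper bounds on the eigenvalues of the Gram matrix, in units of the regularization parameter. We show that the number of rounds needed for high accuracy is governed by
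\[
\min_{\mu\ge1}\Big\{\sqrt\mu+\frac1B\Big(|\{i:\sigma_i>\mu\}|^2+\sum_{i=1}^n\sqrt{\min\{1+\sigma_i,\mu\}}\Big)\Big\}.
\]
For $m\ge\log n$ this is a lower bound, up to polylogarithmic factors, for all randomized protocols, with no span assumption. A protocol using only ReduceAll sums attains it for every spectrum and every bandwidth when $m$ is polylogarithmic. It attains it for all larger $m$ as well if the spectrum is flat, if $i\sigma_i$ is non-increasing, or if only the number of bits per machine is counted. The same law holds for data partitioned on samples.
\end{abstract}

\section{Introduction}
We consider the ridge regression problem
\begin{equation}\label{eq:f}
\min_{w\in\R^d} f(w)=\tfrac12\|Aw-y\|^2+\tfrac12\|w\|^2 ,
\end{equation}
where $A=[A_1,\dots,A_m]\in\R^{n\times d}$ and machine $j$ stores the block of columns $A_j$. The usual form, with an averaged loss and regularization parameter $\lambda$, becomes (\ref{eq:f}) after dividing the data by $\sqrt{n\lambda}$. A Newton step for a regularized linear model is a linear system of the same kind.

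Chen, Luo and Zhang \cite{CLZ} initiated the study of round lower bounds under this partition. Using quadratic instances, they gave bounds of order $\sqrt\kappa\log(1/\epsilon)$ for non-incremental algorithms and $(n+\sqrt{n\kappa})\log(1/\epsilon)$ for incremental ones, where $\kappa$ is a condition number. Both require the iterates to lie in prescribed spans. They concluded that any faster method has to leave their framework.

There are many ways to leave it. A machine can diagonalize its own block, compress its messages, or help to build a preconditioner from part of the Gram matrix. What these steps gain depends on the bandwidth and on the whole spectrum of the data. This paper determines how much can be gained by any means. Its contributions are as follows.

\begin{itemize}
\item For every spectrum and every bandwidth, we prove a lower bound on the rounds of arbitrary randomized protocols (Theorem~\ref{thm:lower}). It rests on a sharp dichotomy for linear systems in dimension $N$ with condition number $O(T)$, valid for $T$ up to nearly $N$. A protocol on logarithmically many machines needs either $\Omega(N^2)$ bits, or both $\Omega(T)$ rounds and $\Omega(NT)$ bits (Theorem~\ref{thm:core}).
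\item We give a matching protocol (Theorem~\ref{thm:upper} and Corollary~\ref{cor:tight}). It removes the top $k$ eigenvalues at a cost of about $k^2$ numbers, and pays about $\sqrt{1+\sigma_i}$ numbers for each remaining eigenvalue $\sigma_i$.
\item We extend the law to unregularized least squares and to data partitioned on samples (Corollary~\ref{cor:ext}). The formulas for the two partitions differ only by an additive term $|n-d|/B$.
\end{itemize}

\noindent\textbf{Related Work} The closest works are \cite{CLZ} and its predecessor for the sample partition \cite{AS}, whose multi-round bounds also use a structural assumption. Bit lower bounds without such assumptions go back to Tsitsiklis and Luo \cite{TL}. Later ones include \cite{VWW,KA,Ghadiri} and, for the feature-partitioned lasso, \cite{CZ}. None of these gives a trade-off between rounds and bits in terms of the spectrum. Sharp bounds for randomized matrix-vector algorithms are known \cite{BHSW,DEM}, but they do not apply when a machine may send an arbitrary function of its block.

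On the algorithmic side, DiSCO-F \cite{MT} uses preconditioned conjugate gradients, and $s$-step methods \cite{DFDM} exchange Gram matrices to save rounds. Sketched preconditioners are standard \cite{ACW,DS}, and ours combines one with subspace iteration \cite{HMT}. A communication bound proportional to the sum of the square roots of the Hessian eigenvalues is stated for the sample partition in \cite{CORE}. Our protocol achieves a truncated form of this sum together with the optimal number of rounds. It uses momentum with power-law memory, an idea studied for stochastic gradient descent by Yarotsky \cite{Yar}.

Our hard problem is a continuous relative of pointer chasing \cite{NW}. Its analysis adapts the density-restoring partitions of G\"o\"os, Pitassi and Watson \cite{GPW} to the orthogonal group. Mixing of group products was used for communication bounds by Gowers and Viola \cite{GV}.

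\section{Notations and Preliminaries}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $w^{[j]}$ for the block of $w$ belonging to machine $j$. The projections onto a subspace $D$ and its complement are $P_D$ and $P_D^\perp$. The letters $C,c$, possibly with subscripts, denote positive absolute constants. Put $H=A^TA+I$ and $w^*=H^{-1}A^Ty$.

A \emph{profile} is a sequence $\sigma_1\ge\dots\ge\sigma_n\ge0$ with $n\ge2$. We set $\sigma_{n+1}=0$ and $\kappa_i=1+\sigma_i$. For $\mu\ge1$ define
\[
r_\mu=|\{i:\sigma_i>\mu\}|,\qquad d_\mu=\sum_{i=1}^n\frac{\sigma_i}{\sigma_i+\mu},\qquad \Sigma_\mu=\sum_{i=1}^n\sqrt{\min\{\kappa_i,\mu\}},
\]
\begin{equation}\label{eq:Phi}
\Phi_\mu=\sqrt\mu+\frac{r_\mu^2+\Sigma_\mu}{B},\qquad \Phi=\min_{\mu\ge1}\Phi_\mu .
\end{equation}
A termwise comparison gives $\Sigma_\mu\ge\max\{n,\sqrt\mu\,r_\mu,\sqrt\mu\,d_\mu\}$. The symbols $\tO$ and $\tilde\Theta$ hide fixed powers of $\log(mn\kappa_1/\epsilon)$, where $\epsilon\in(0,1)$ is the accuracy.

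We use three standard facts.
\begin{enumerate}
\item \textbf{Concentration on the sphere} \cite{Ball,Ver}. Let $\theta$ be uniform on the unit sphere of $\R^p$. For a unit vector $u$, $\PP(|\ip u\theta|>\eta)\le2e^{-p\eta^2/2}$. If $N/2\le p\le N$ and $V$ has norm at most $1$ and rank at most $z$, then $\|V\theta\|^2\le C(z+\ln N)/N$ with probability at least $1-N^{-6}$.
\item \textbf{Sketches} \cite{KL,Ver}. A \emph{Gaussian sketch} $\Omega$ with $s$ rows has independent $\mathcal N(0,1/s)$ entries. The vector $\Omega^T\Omega v$ has mean $v$ and covariance at most $(2/s)\|v\|^2I$. If $\|Z\|\le1$ and $s\ge C(1+\|Z\|_F^2)$, then $\|Z^T\Omega^T\Omega Z-Z^TZ\|\le1/2$ with probability at least $0.99$. If $V$ has at most $k$ orthonormal columns and $\Xi$ has $Ck$ columns of independent random signs, then $V^T\Xi$ has a right inverse of norm at most $1$ with probability at least $0.99$.
\item \textbf{Disjointness} \cite{Raz}. Two parties need $\Omega(n)$ bits to decide, with probability $2/3$, whether their subsets of $[n]$ intersect.
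\end{enumerate}

\section{Definitions and Framework}
\begin{definition}[data class]
For a profile $\sigma$, the class $\cD(\sigma)$ consists of all instances of (\ref{eq:f}) with $n$ rows, any number of columns, any partition of the columns into $m$ blocks, and $\|y\|\le1$, such that the $i$-th largest eigenvalue of $AA^T$ is at most $\sigma_i$ for all $i$.
\end{definition}

\begin{definition}[protocols]
In each of $R\ge1$ rounds, every machine produces $B$ bits. They are an arbitrary Borel function of its block, the labels $y$, shared randomness and everything it has received. In a \emph{broadcast protocol}, every machine then receives all $m$ strings. In a \emph{ReduceAll protocol}, the strings are read as integers and every machine receives only their sum modulo $2^B$. At the end, machine $j$ outputs $\hat w^{[j]}$. The protocol \emph{solves} a class to accuracy $\epsilon$ if on every instance $f(\hat w)-f(w^*)\le\epsilon$ with probability at least $2/3$.
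\end{definition}

Some comments on the model are in order.
\begin{itemize}
\item Local computation is unrestricted. Lower bounds are proved for broadcast protocols, and upper bounds for the weaker ReduceAll protocols.
\item The bandwidth of \cite{CLZ} is $B=\tO(n+d)$. An incremental method exchanging one inner product per step has $B=\tO(1)$.
\item If $B\ge\log_2(2m)$, the machines can add vectors of $s$ integers of $\tO(1)$ bits in $\tO(1+s/B)$ ReduceAll rounds, by counting the ones in each bit position.
\end{itemize}

\section{Main Results}
We begin with the lower bound.

\begin{theorem}\label{thm:lower}
Let $m\ge2$, $B\ge1$ and $\epsilon\le n^{-3}$, and let $\sigma$ be any profile with $\sigma_2\ge1$. Every broadcast protocol that solves $\cD(\sigma)$ to accuracy $\epsilon$ has
\[
R\ \ge\ \frac{c\,\Phi}{(n^{1/m}\log n)^{C}} .
\]
\end{theorem}

The loss is $n^{o(1)}$ whenever $m\to\infty$, and polylogarithmic once $m\ge\log n$. The upper bound is the following.

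\begin{theorem}\label{thm:upper}
Let $B\ge\log_2(2m)$. For every profile $\sigma$ and every $\mu\ge1$, a ReduceAll protocol solves $\cD(\sigma)$ to accuracy $\epsilon$ with
\[
R=\tO\Big(\min\Big\{m\,\Phi_\mu,\ \Phi_\mu+\frac{r_\mu d_\mu}{B}\Big\}\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:tight}
Assume the hypotheses of both theorems and $m\ge\log n$. The optimal number of rounds is $\tilde\Theta(\Phi)$ in both models in each of these cases:
\begin{enumerate}
\item[(a)] $m=\tO(1)$, for every profile and every $B$;
\item[(b)] $\sigma_i$ is constant or $i\sigma_i$ is non-increasing, for every $m$ and $B$;
\item[(c)] $B=\tO(1)$, for every profile and every $m$. Here $\Phi=\tilde\Theta\big(\sum_{i\le n}\min\{i,\sqrt{\kappa_i}\}\big)$.
\end{enumerate}
\end{corollary}

We compare the law with the rates in \cite{CLZ}. For the flat profile $\sigma_i=\kappa$,
\[
\Phi=\Theta\big(\min\{\sqrt\kappa\,(1+n/B),\ 1+n^2/B\}\big).
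\]
So the $\sqrt\kappa$ barrier stands until the machines can afford the entire Gram matrix. For a power law $\sigma_i=\kappa i^{-a}$ with fixed $a\ge1$, and for $B\ge n$,
\[
\Phi=\Theta\Big(1+\min\big\{(\kappa^2/B^a)^{1/(4+a)},\ n^2/B\big\}\Big).
\]
The exponent of the condition number drops from $1/2$ to $2/(4+a)$.

Case (c) is the incremental regime, and it gives the optimal number of bits per machine. The condition number of finite-sum methods is $\bar\kappa=\sum_i\sigma_i$, and Cauchy--Schwarz gives $\sum_i\sqrt{\kappa_i}\le n+\sqrt{n\bar\kappa}$. The incremental rate $n+\sqrt{n\bar\kappa}$ is thus the true cost for flat spectra with $\bar\kappa\le n^3$. For decaying spectra it can be too large by a polynomial factor.

\begin{corollary}\label{cor:ext}
Theorems~\ref{thm:lower} and~\ref{thm:upper} also hold in the following settings.
\begin{enumerate}
\item[(a)] \emph{No regularization.} The objective is $\frac12\|Aw-y\|^2$, the bound on $\|y\|$ is replaced by the promise of a minimizer of norm at most $1$, and $B\ge n$. The formulas use the profile $\sigma/\epsilon$, and the conditions on $\epsilon$ and $\sigma_2$ in Theorem~\ref{thm:lower} are not needed.
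\item[(b)] \emph{Partition on samples.} The rows and their labels are partitioned, $A$ has $d$ columns and any number of rows, and machine $1$ outputs all of $\hat w$. The profile bounds the eigenvalues of $A^TA$, and $d$ replaces $n$ throughout.
\end{enumerate}
\end{corollary}

Each zero eigenvalue adds exactly $1/B$ to $\Phi$. For a given nonzero spectrum, the formulas for the two partitions therefore differ by $|n-d|/B$, however ill-conditioned the problem is.

The lower bounds come from the next theorem. With $\eta=1/4$ and $L=\lceil9\log_2N\rceil$, it is the dichotomy described in the introduction.

\begin{theorem}\label{thm:core}
Let $N\ge2$ and $L$ be integers, and let $0<\eta\le1/4$ and $T$ satisfy
\[
(2\eta)^L\le N^{-9},\qquad C\eta^{-2}(L+\ln N)\le T\le \frac{N}{C\ln N}.
\]
Machine $j\in[2L]$ holds $U_j\in O(N)$. Put $W=U_{2L}\cdots U_1$, $\rho=1-1/T$ and $x^*=(I-\rho W)^{-1}e_1$. Consider a broadcast protocol with $R$ rounds and $S=2LRB$ bits in total. Suppose that on every input with $T/4\le\|x^*\|^2\le3T$, machine $1$ outputs $\hat x$ with $\|\hat x-x^*\|\le\|x^*\|/4$ with probability at least $2/3$. Then
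\[
\text{either}\quad S\ge c\eta^2N^2,\qquad\text{or}\quad R\ge cT\ \text{ and }\ S\ge c\eta^2NT .
\]
\end{theorem}

\section{Proof of Main Results}
We prove Theorem~\ref{thm:core} and deduce Theorem~\ref{thm:lower} from it. We then prove Theorem~\ref{thm:upper} and the corollaries.

\subsection{Proof of Theorem \ref{thm:core}}
We follow the protocol while maintaining a public subspace $X$, which gains about one dimension per $\eta^2N$ bits sent. Outside $X$, the matrix $W$ acts on a single vector almost like a Haar matrix. We deduce that each round moves only $O(1)$ of the squared norm of the solution into $X$, apart from a share proportional to the added dimension. The total squared norm is of order $T$.

We take $C$ large and then $c$ small, so $N$ is large and $\eta^2N\ge C(L+\ln N)$. Assume $S<c\eta^2N^2$ and set
\[
\Gamma=e^{\eta^2N/10},\qquad F_0=\Big\lceil\frac{80(S+N\ln N)}{\eta^2N}\Big\rceil .
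\]
The choice of constants makes $F_0/N$ as small as we wish. In particular $2F_0\le N/2$. Until the last step we condition on the shared randomness.

\paragraph{Step 1: mixing.}
Let $V$ be a random linear isometry between two spaces of dimension $p\in[N/2,N]$, with a density with respect to Haar measure. For an orthonormal pair $(u,v)$, let $\nu_{u,v}$ be the density of $(Vu,Vv)$ with respect to the uniform probability measure on orthonormal pairs. Call $V$ \emph{spread} if
\begin{equation}\label{eq:spread}
\int(\nu_{u,v}-\Gamma)_+\le e^{-N^9}\qquad\text{for all orthonormal }(u,v).
\end{equation}

\begin{lemma}\label{lem:mix}
Let $V_1,\dots,V_L$ be independent, spread and composable. If $\|u\|=1$, $\|h\|\le N^8$ and $d\theta$ is the uniform probability measure on the unit sphere of the last space, then
\[
\frac12\int e^{\ip h\theta}d\theta\ \le\ \E\,e^{\ip h{V_L\cdots V_1u}}\ \le\ 2\int e^{\ip h\theta}d\theta .
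\]
\end{lemma}

\begin{proof}
Let $g$ be a smooth function on the sphere with mean $1$ and $0\le g\le e^{2N^8}$. Suppose its spherical gradient satisfies $\|\nabla g\|\le\Lambda(1+g)$. For spread $V$, put $\bar g(u)=\E g(Vu)$. This function has the same mean and the same bounds. For a unit vector $v\perp u$,
\[
\ip{\nabla\bar g(u)}v=\E\ip{\nabla g(Vu)}{Vv}.
\]
Call a pair $(u',v')$ bad if $|\ip{\nabla g(u')}{v'}|>\eta\|\nabla g(u')\|$. The pairs that are not bad contribute at most $\eta\Lambda(1+\bar g(u))$ to the expectation.

Under the uniform measure, given $u'$, the pair is bad with probability at most $2e^{-(p-1)\eta^2/2}\le2e^{-\eta^2N/5}$. The mean of $\|\nabla g\|$ is at most $2\Lambda$. By (\ref{eq:spread}), the bad pairs contribute at most
\[
4\Lambda\Gamma e^{-\eta^2N/5}+e^{-N^9}\Lambda(1+e^{2N^8})\le\eta\Lambda .
\]
Hence $\|\nabla\bar g\|\le2\eta\Lambda(1+\bar g)$.

Start from $g(\theta)\propto e^{\ip h\theta}$ with $\Lambda=N^8$, and average over $V_L,\dots,V_1$ in turn. The final function $g_L$ satisfies $\|\nabla\ln(1+g_L)\|\le(2\eta)^LN^8\le1/N$. Since $1+g_L$ has mean $2$ and the sphere has diameter $\pi$, we get $1/2\le g_L\le2$.
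\end{proof}

\paragraph{Step 2: keeping the inputs spread.}
Let $\PP_0$ make $U_1,\dots,U_{2L}$ independent and Haar distributed. We extend the transcript to a \emph{record}. Each entry of the record is a function of one machine's input and the earlier entries.

At any time the record specifies subspaces $D_j$, initially zero, and the restrictions $U_j|_{D_j}$. The orthogonal matrices with a given restriction form a copy $\cC_j$ of $O(N-\dim D_j)$. The inputs consistent with the record form a product of sets $\cA_j\subseteq\cC_j$. By induction and Fubini's theorem, under $\PP_0$ and given the record, the $U_j$ are independent and uniform on the $\cA_j$. Call machine $j$ spread if $U_j|_{D_j^\perp}$ is spread under this law.

Let $Q\le1$ be the product over $j$ of the normalized Haar measure of $\cA_j$ in $\cC_j$. There are three kinds of entries. Each multiplies $Q$ by a random factor $\chi$, and the expectations below are under $\PP_0$ given the earlier record.
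\begin{itemize}
\item A \emph{message} of the protocol. Here $\chi$ is the probability of the message, so $\E\chi^{-1/2}\le2^{B/2}$.
\item A \emph{disclosure} of $U_j$ or $U_j^{-1}$ on a subspace determined by the record. Here $\chi$ is the density of the disclosed value relative to its law under Haar measure on $\cC_j$. Thus $\E\chi^{-1/2}=\int\sqrt\chi\le1$.
\item A \emph{test} of machine $j$. Put $\cA^{(1)}=\cA_j$. If $\cA^{(i)}$ is null or its uniform law is spread, stop. Otherwise choose a pair $(u_i,v_i)$ in $D_j^\perp$ violating (\ref{eq:spread}) for that law. Obtain $\cA^{(i+1)}$ by removing all $U$ with $\nu_{u_i,v_i}(Uu_i,Uv_i)>\Gamma$. If $U_j$ is removed at step $i$, the test \emph{fails}: the machine announces $i$, $U_ju_i$ and $U_jv_i$, and $u_i,v_i$ are added to $D_j$. If $U_j$ lies in a final spread set $\cA^{(i)}$, the machine announces $i$ and the test \emph{passes}.
\end{itemize}

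Each step of a test removes at least a fraction $e^{-N^9}$, so almost every input receives an outcome. The integral in (\ref{eq:spread}) is continuous in $(u,v)$, by continuity of translation in $L^1$. We can therefore choose the first violating pair in a countable dense list, which makes all choices measurable.

Let $\pi_i$ be the relative measure of $\cA^{(i)}$ in $\cA_j$. A test announcing $i$ has $\chi=\pi_i$ if it passes, and $\chi\ge\Gamma\pi_i$ if it fails. The announced index $\iota$ is at least $i$ with probability $\pi_i$. Hence $\PP_0(\pi_\iota\le s)\le s$ for all $s$, and $\E\pi_\iota^{-1/2}\le2$. Suppose the record so far contains $S'$ message bits and $K$ tests, of which $F$ failed. We have shown that
\begin{equation}\label{eq:super}
Q^{-1/2}\,\Gamma^{F/2}\,2^{-K-S'/2}
\end{equation}
is a supermartingale under $\PP_0$, starting at $1$.

We now schedule the entries. Split the machines into the groups $\{1,\dots,L\}$ and $\{L+1,\dots,2L\}$, and start with $X=\{0\}$. The first group is \emph{aligned} if $D_j=U_{j-1}\cdots U_1X$ for its members. The second is aligned if $D_j=(U_{2L}\cdots U_j)^{-1}X$ for its members. Each round becomes two \emph{stages}, with the first and then the second group active. In a stage, the active machines do the following.
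\begin{enumerate}
\item They send their messages for the round, and align themselves by successive disclosures.
\item They are tested in turn. If machine $j$ fails, the other members of the group disclose the successive images and preimages of the enlarged $D_j$. We enlarge $X$ by two dimensions so that the group is aligned again, and restart the tests. The stage ends when all $L$ machines pass.
\end{enumerate}
We abort when $F$ reaches $F_0$, so all complements $D_j^\perp$ have dimension at least $N/2$. A final stage $2R+1$, with the first group active, only adds $\hat x$ to $X$. At the start of every stage, the idle group is aligned and all its members are spread.

There are at most $L(2R+F)\le S+LF$ tests. By (\ref{eq:super}), $Q\le1$ and $L\le\eta^2N/40$,
\begin{equation}\label{eq:abort}
\PP_0(\text{abort})\le\Gamma^{-F_0/2}\,2^{LF_0+3S/2}\le e^{2S-\eta^2NF_0/40}\le N^{-2N}.
\end{equation}

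\paragraph{Step 3: the hard distribution.}
Let $\varphi$ be the density of $\mathcal N(0,N^{-6}I_N)$. Define a joint law of the inputs and an auxiliary vector $x$ by
\[
\PP(dU,dx)\ \propto\ \mathbf 1\{\|x\|\le2T\}\ \varphi(x-\rho Wx-e_1)\,dx\ \PP_0(dU).
\]
The singular values of $I-\rho W$ lie in $[1/T,2]$. Given the inputs, $x-\rho Wx-e_1$ has density $\varphi$ conditioned on an event that contains the unit ball. Thus, with probability at least $0.99$,
\begin{equation}\label{eq:res}
\|x-\rho Wx-e_1\|\le N^{-2},\qquad\text{and hence}\qquad\|x-x^*\|\le1/N .
\end{equation}
The integral over $x$ of the unnormalized density lies in $[2^{-N-1},T^N]$. So the law of the inputs has density at most $N^N$ relative to $\PP_0$. By (\ref{eq:abort}), $\PP(\text{abort})\le N^{-N}$.

\paragraph{Step 4: what the active group knows about $x$.}
Fix a stage $t$ that starts before any abort. Let $\cG_t$ be generated by the record before this stage and all inputs of the active group. Let $Z$ be the orthogonal complement of the old $X$ inside the value of $X$ after the stage. Only active machines speak during the stage, so $Z$ is determined by $\cG_t$.

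The information $\cG_t$ also determines $W$ on a subspace $D$, with image $E=WD$. In terms of the old $X$, we have $D=X$ if the second group is active, and $E=X$ if the first is. Therefore
\begin{equation}\label{eq:Z}
Z\perp D\quad\text{or}\quad Z\perp E .
\end{equation}
Under $\PP_0$ and given $\cG_t$, the map $W|_{D^\perp}$ is a product of $L$ independent spread isometries and a fixed one. Put
\[
W_0=WP_D,\qquad \cR=(I-\rho W_0)^{-1},\qquad a=\ip{e_1}{\cR e_1}.
\]

For any $v$, the vector $\cR v-v=\rho W_0\cR v$ lies in $E$ and has norm at most $\|P_D\cR v\|$. Expanding the square gives
\begin{equation}\label{eq:energy}
P_E^\perp\cR v=P_E^\perp v,\qquad \|P_D^\perp\cR v\|^2\le2\ip v{\cR v}-\|v\|^2 .
\end{equation}
For $v\perp E$ we have $\ip v{\cR v}=\|v\|^2$. So $P_D^\perp\cR$ and $P_E^\perp\cR$ are contractions on $E^\perp$, and by (\ref{eq:Z}) so is $P_Z\cR$. Taking $v=e_1$ in (\ref{eq:energy}), and in its analogue for $W_0^T$, gives
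\begin{equation}\label{eq:front}
a\ge\tfrac12,\qquad\|P_Z\cR e_1\|^2\le2a,\qquad\|P_E^\perp\cR^Te_1\|^2\le2a .
\end{equation}

\begin{lemma}\label{lem:post}
Under $\PP$ and given $\cG_t$, with probability at least $1-16TN^{-5}$,
\begin{align}
\|P_Zx\|&\le\sqrt{2a}+\tfrac1N+\|x\|\sqrt{C_0(\dim Z+\ln N)/N},\label{eq:gain}\\
|\ip{e_1}x-a|&\le\tfrac1N+\|x\|\sqrt{C_0\,a\ln N/N}.\label{eq:a}
\end{align}
\end{lemma}

\begin{proof}
For a unit vector $\theta\in E^\perp$, define
\[
\Psi_\theta(x)=x-\rho W_0x-\rho\|P_D^\perp x\|\,\theta .
\]
This is the identity minus a $\rho$-Lipschitz map that fixes $0$. So it is a bi-Lipschitz bijection, and $\|x\|\le T\|\Psi_\theta(x)\|$. At $x\notin D$ its Jacobian determinant is
\[
\det(I-\rho W_0)\,\big(1-\rho\ip u{\cR\theta}\big),\qquad u=P_D^\perp x/\|P_D^\perp x\| .
\]
The second factor lies in $[1/T,2]$, because $P_D^\perp\cR$ is a contraction on $E^\perp$.

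Let $\nu$ be the law of $\Psi_\theta^{-1}(e_1+\xi)$, where $\theta$ is uniform and $\xi\sim\varphi$ is independent of it. Put $I(x)=\int\varphi(\Psi_\theta(x)-e_1)\,d\theta$. By a change of variables, the density of $\nu$ is $\det(I-\rho W_0)\,I(x)$ times a factor in $[1/T,2]$. Also $\nu(\|x\|\le2T)\ge1/2$.

By Bayes' rule, the density of $x$ given $\cG_t$ is proportional to
\[
\mathbf 1\{\|x\|\le2T\}\ \E_0\big[\varphi(x-\rho Wx-e_1)\mid\cG_t\big].
\]
For fixed $x$ with $\|x\|\le2T$, the function $\theta\mapsto\varphi(\Psi_\theta(x)-e_1)$ is proportional to $e^{\ip h\theta}$, where
\[
h=N^6\rho\,\|P_D^\perp x\|\,P_E^\perp(x-e_1),\qquad\|h\|\le N^8 .
\]
By Lemma~\ref{lem:mix}, the conditional expectation lies in $[I(x)/2,\,2I(x)]$. On the ball $\|x\|\le2T$, the conditional law is therefore $\nu$ reweighted by a function with values in $[1/4,2T]$. After normalization it is at most $16T\nu$.

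It remains to prove (\ref{eq:gain}) and (\ref{eq:a}) under $\nu$, with failure probability $N^{-5}$. Under $\nu$,
\[
x=\cR e_1+\cR\xi+\rho\|P_D^\perp x\|\,\cR\theta .
\]
We have $\|\cR\xi\|\le T\|\xi\|\le1/N$ except with probability $N^{-6}$. Apply concentration on the sphere to the contraction $P_Z\cR|_{E^\perp}$ and to the functional $\theta\mapsto\ip{\cR^Te_1}\theta$. Together with (\ref{eq:front}), this gives both inequalities.
\end{proof}

\paragraph{Step 5: summing over stages.}
There are at most $N^2+1$ stages. So with probability at least $0.9$ there is no abort, (\ref{eq:res}) holds, and (\ref{eq:gain}) and (\ref{eq:a}) hold in every stage. We work on this event, and we may assume $C_0T\ln N/N\le10^{-4}$.

In the first stage $W_0=0$ and $a=1$. With $s=\|x\|/\sqrt T$, inequality (\ref{eq:a}) gives $|\ip{e_1}x-1|\le1/N+s/100$. By (\ref{eq:res}), $\|x-e_1\|$ and $\rho\|x\|$ differ by at most $N^{-2}$. Squaring yields
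\[
\big|(1-\rho^2)T\,s^2-1\big|\le3/N+s/50 .
\]
Since $1\le(1-\rho^2)T\le2$, we conclude that
\begin{equation}\label{eq:norm}
T/3\le\|x\|^2\le2T,\qquad\ip{e_1}x\le2 .
\end{equation}
In every stage, (\ref{eq:a}) now forces $a\le3$, and then (\ref{eq:gain}) gives $\|P_Zx\|^2\le C_1(1+T\dim Z/N)$.

Let $J$ be the number of stages with $Z\ne\{0\}$, so $J\le1+\min\{2R,F_0\}$. The spaces $Z$ are mutually orthogonal and span the final $X$. Hence
\[
\|P_Xx\|^2\le C_1J+C_1T(2F_0+1)/N\le C_1J+T/8 .
\]

By (\ref{eq:res}) and (\ref{eq:norm}), our event implies the promise $T/4\le\|x^*\|^2\le3T$. Averaging over the shared randomness, with positive probability the event occurs and the protocol succeeds. Then $\|\hat x-x\|\le\|x\|/2$. As $\hat x\in X$, we get $\|P_Xx\|^2\ge\frac34\|x\|^2\ge T/4$, so $J\ge T/(8C_1)$. This gives $R\ge cT$ and $F_0\ge T/(16C_1)$. Finally $F_0\le80S/(\eta^2N)+80T/C+1$, and therefore $S\ge c\eta^2NT$. \qed

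\subsection{Proof of Theorem \ref{thm:lower}}
Set
\[
L=\min\{\lfloor m/2\rfloor,\lceil\ln n\rceil\},\qquad q=2L,\qquad\eta=\tfrac14n^{-9/L},\qquad\ell=C_2\eta^{-2}\ln n,
\]
with $C_2$ large. Then $q\le\ell\le C(n^{1/m}\log n)^{C}$. Define
\[
\psi_0=1+\frac nB,\qquad\psi_k=\min\Big\{\frac{k^2}B,\ \sqrt{\sigma_k}\Big(1+\frac kB\Big)\Big\}\quad(1\le k\le n).
\]
We show that $R\ge\ell^{-C}\psi_k$ for each $k$, and then compare with $\Phi$. Machines not used in a construction hold a zero column, so everyone can compute their messages.

\paragraph{The case $k=0$.}
Since $R\ge1$, we may assume $n$ is large. For $u,v\in\{0,1\}^{n-1}$, give the first two machines the columns $\frac12(0,u/\sqrt n)$ and $\frac12(1,v/\sqrt n)$, and let $y=e_1$. The matrix has rank at most $2$ and norm at most $1$, so the instance lies in $\cD(\sigma)$. The first coordinate of $w^*$ is $-\ip uv/(8n\det H)$, and $\det H\le2$. The output satisfies $\|\hat w-w^*\|\le\sqrt{2\epsilon}<1/(32n)$. So machine $1$ decides disjointness, and $RB=\Omega(n)$.

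\paragraph{The case $k\ge1$.}
Put $N=\lfloor k/\ell\rfloor$ and $T=\min\{k,\sqrt{\sigma_k}\}/\ell^3$. Note that $\psi_k\le\ell^3T(1+k/B)$. If $T<\ell$, then $\psi_k\le\ell^4\psi_0$ and we are done. Otherwise the hypotheses of Theorem~\ref{thm:core} hold.

Given $U_1,\dots,U_q$, define a $qN\times qN$ matrix $M$ by
\[
(Mw)^{[1]}=w^{[1]}-\rho U_qw^{[q]},\qquad (Mw)^{[j]}=w^{[j]}-U_{j-1}w^{[j-1]}\quad(2\le j\le q).
\]
Its $j$-th block of columns depends only on $U_j$. We have $\|M\|\le2$. Since $\|(I-M)^i\|\le\rho^{\lfloor i/q\rfloor}$, we also have $\|M^{-1}\|\le qT$. The blocks of $M^{-1}e_1$ are $x^*,U_1x^*,U_2U_1x^*,\dots$.

Let $\gamma=\sqrt{\sigma_k}/2$, let $A$ be $\gamma M$ padded with zero rows, and let $y=e_1$. Then $A$ has rank $qN\le k$ and $\|A\|^2\le\sigma_k$, so the instance lies in $\cD(\sigma)$. We ignore the coordinates of unused machines. Put $\bar w=M^{-1}e_1/\gamma$, so that $w^*=\bar w-H^{-1}\bar w$. The least eigenvalue of $H$ is at least $\gamma^2/(qT)^2\ge\ell^4/4$. Using $\|x^*\|\ge1/2$, a successful output satisfies
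\[
\gamma\|\hat w-\bar w\|\le\gamma\|\hat w-w^*\|+\gamma\|w^*-\bar w\|\le\sqrt{2\epsilon}\,qT+\frac{4\sqrt q}{\ell^4}\|x^*\|\le\frac{\|x^*\|}4 .
\]
Thus machine $1$ can output $\hat x=\gamma\hat w^{[1]}$. Theorem~\ref{thm:core} gives either $R\ge\ell^{-C}k^2/B$ or $R\ge\ell^{-C}T(1+k/B)$. Both imply the claim.

\paragraph{Comparison with $\Phi$.}
Let $\psi=\max_{0\le k\le n}\psi_k$. Take $k=\min\{n,\lfloor\sqrt{B\psi}\rfloor\}$ and $\mu=\kappa_{k+1}$. Then $r_\mu^2\le k^2\le B\psi$. For $k<i\le n$ we have $i^2/B>\psi$, so $\sqrt{\sigma_i}(1+i/B)\le\psi$. Hence $\sqrt{\kappa_i}(1+i/B)\le2\psi$ for all $k<i\le n+1$. It follows that $\sqrt\mu\le2\psi$ and
\[
\frac{\Sigma_\mu}B\le\frac{k\sqrt\mu}B+\sum_{k<i\le n}\frac{2\psi}i=O(\psi\log n).
\]
Therefore $\Phi=O(\psi\log n)$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}
The protocol builds a preconditioner once and then runs a momentum method on sketched gradients. Vectors in $\R^d$ and matrices with $d$ columns are stored by blocks. A product $Gv$ costs one sum across machines, and $G^Tu$ is computed locally when $u$ is public. Below, ``poly'' denotes a fixed polynomial in $mn\kappa_1$. We may assume that the given $\mu$ is at most $\kappa_1$.

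\begin{lemma}\label{lem:pre}
Let $\max\{1,\sigma_{k+1}\}\le\mu\le\mathrm{poly}$ and $k,s\le n$. Suppose the machines hold a matrix $\bar A$ with
\[
\|A-\bar A\|^2\le\mu,\qquad\tr\big(\bar A^T\bar A(\bar A^T\bar A+\mu I)^{-1}\big)\le s .
\]
In $\tO(1+k(k+s)/B)$ rounds they can set up a symmetric operator $Y$ such that, with probability at least $0.98$,
\begin{equation}\label{eq:Y}
\mu(A^TA+\mu I)^{-1}\preceq Y\preceq C_3\,\mu(A^TA+\mu I)^{-1}.
\end{equation}
Applying $Y$ takes one sum of $O(k)$ numbers.
\end{lemma}

\begin{proof}
For $k=0$ take $Y=I$. Otherwise let $G_0=\Omega\bar A$, where $\Omega$ is a shared Gaussian sketch with $O(s+1)$ rows. The matrices $A^TA+\mu I$ and $\bar A^T\bar A+\mu I$ are within a factor $3$ of each other. The sketching bound for $Z=\bar A(\bar A^T\bar A+\mu I)^{-1/2}$ then gives, with probability $0.99$,
\[
\tfrac16(A^TA+\mu I)\preceq G_0^TG_0+\mu I\preceq\tfrac92(A^TA+\mu I).
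\]

The matrix $G_0G_0^T$ is a sum of $m$ local matrices. Each machine rounds its term symmetrically to a grid of width $1/\mathrm{poly}$, without sending it, so that the sum $K$ is within $1$ of $G_0G_0^T$ in norm. At most $k$ eigenvalues of $K$ exceed $10\mu$ in absolute value. Let $V_1$ hold their orthonormal eigenvectors. For a shared sign matrix $\Xi$ with $Ck$ columns, $V_1^T\Xi$ has a right inverse $\Delta$ with $\|\Delta\|\le1$, with probability $0.99$.

Choose $p=\tO(1)$ with $2^p\ge1+\|\Xi\|_F$. The machines compute $K^p\Xi$ exactly, by $p$ sums of $O(k(s+1))$ integers of $\tO(1)$ bits. Let $V$ be an orthonormal basis of its range. The range of $I-\Xi\Delta V_1^T$ is orthogonal to $V_1$, so
\[
\|K^p-K^p\Xi\Delta V_1^T\|\le(10\mu)^p(1+\|\Xi\|)\le(20\mu)^p .
\]
For a unit vector $u\perp V$ this gives $\|K^pu\|\le(20\mu)^p$. Jensen's inequality then gives $\|Ku\|\le20\mu$. Thus $G=V^TG_0$ has $O(k)$ rows and satisfies
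\[
G^TG\preceq G_0^TG_0\preceq G^TG+21\mu I .
\]
So $G^TG+\mu I$ is within an absolute constant factor of $A^TA+\mu I$.

Finally the machines sum $GG^T$ to precision $1/\mathrm{poly}$ and substitute the result in
\[
\mu(G^TG+\mu I)^{-1}=I-G^T(GG^T+\mu I)^{-1}G .
\]
The left side has least eigenvalue at least $1/\mathrm{poly}$, so the rounding changes it by a factor of at most $2$. A constant multiple of the resulting operator is the required $Y$.
\end{proof}

The momentum method has an order $\alpha$ between $1$ (gradient descent) and $2$ (the undamped heavy ball). The next lemma bounds its response to the initial error and to noise.

\begin{lemma}\label{lem:filter}
Let $0<\delta\le1$, $\alpha=2-\delta$ and $0<\beta\le1/2$. Define Taylor coefficients by
\[
\sum_{t\ge0}p_t(\beta)z^t=\frac{(1-z)^{\alpha-1}}{(1-z)^\alpha+\beta z},\qquad
\sum_{t\ge1}q_t(\beta)z^t=\frac{\beta z}{(1-z)^\alpha+\beta z}.
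\]
Then $\sum_tp_t(\beta)^2\le C\delta^{-2}\beta^{-1/\alpha}$ and $\sum_tq_t(\beta)^2\le C\delta^{-2}\sqrt\beta$.
\end{lemma}

\begin{proof}
Let $z=e^{i\theta}$ with $0\le\theta\le\pi$, and put $a=|1-z|^\alpha$. For $\theta>0$, the arguments of $(1-z)^\alpha$ and $\beta z$ differ by $\pi-\delta(\pi-\theta)/2$. If $\theta\le\pi/2$, the sine of this angle is at least $\delta/2$. If $\theta\ge\pi/2$, then $a\ge1\ge2\beta$. In both cases, and trivially at $\theta=0$,
\[
|(1-z)^\alpha+\beta z|\ge\tfrac\delta2\max\{a,\beta\}\ge c\,\delta\max\{\theta,\theta_0\}^\alpha,\qquad\theta_0=\beta^{1/\alpha}.
\]
Negative $\theta$ are covered by conjugation. So for no $\alpha\in[1,2)$ does the denominator vanish on the unit circle. For $\alpha=1$ it has no zero in the closed disc. By continuity and the argument principle, the same holds for all these $\alpha$.

Parseval's identity now bounds the two sums by $C\delta^{-2}$ times, respectively,
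\[
\int_0^\infty\frac{\theta^{2\alpha-2}\,d\theta}{\max\{\theta,\theta_0\}^{2\alpha}}\le\frac2{\theta_0},\qquad
\int_0^\infty\frac{\theta_0^{2\alpha}\,d\theta}{\max\{\theta,\theta_0\}^{2\alpha}}\le2\theta_0\le2\sqrt\beta .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:solve}
Given an operator $Y$ from Lemma~\ref{lem:pre} that satisfies (\ref{eq:Y}), the machines reach accuracy $\epsilon$ with probability at least $0.9$ in $\tO\big(\sqrt\mu+(\Sigma_\mu+k\sqrt\mu)/B\big)$ rounds.
\end{lemma}

\begin{proof}
Assume $C_3\ge2$, and set
\[
h=\frac1{2C_3\mu},\quad\delta=\frac1{\ln(1/h)},\quad\alpha=2-\delta,\quad
J=\lceil C_4\delta^{-2}\sqrt\mu\rceil,\quad b=\Big\lceil\frac{C_4\delta^{-2}\Sigma_\mu}{\sqrt\mu}\Big\rceil .
\]
Define $c_t$ by $\sum_tc_tz^t=(1-z)^{-\alpha}$. An \emph{epoch} starts at a point $w_0$ and computes $\nabla f(w_0)$ with one sum of $n$ numbers. It then iterates
\begin{align*}
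g_t&=\nabla f(w_0)+(I+A^T\Omega_t^T\Omega_tA)(w_t-w_0),\\
w_{t+1}&=w_0-h\sum_{u=0}^tc_{t-u}\,Yg_u ,
\end{align*}
where the $\Omega_t$ are fresh shared Gaussian sketches with $b$ rows. It returns the average of $w_0,\dots,w_{J-1}$. Each iteration takes one sum of $b$ numbers and one of $O(k)$ numbers. Since $\Sigma_\mu\ge n$, an epoch has the stated cost.

We first assume exact sums. Put $v_t=H^{1/2}(w_t-w^*)$, so that $f(w_t)-f(w^*)=\|v_t\|^2/2$. Put $M=hH^{1/2}YH^{1/2}$. By (\ref{eq:Y}), $hI\preceq M\preceq\frac12I$, and for $i\le n$ the $i$-th largest eigenvalue of $M$ is at most $\min\{1,\kappa_i/\mu\}$.

We have $H^{-1/2}g_t=v_t+\xi_t$, where
\[
\xi_t=H^{-1/2}A^T(\Omega_t^T\Omega_t-I)A(w_t-w_0).
\]
These are martingale differences. Their conditional covariance is at most $(2/b)\|v_t-v_0\|^2\,\Pi$, where $\Pi$ is the projection onto the row space of $A$ and has rank at most $n$. Solving the linear recursion by generating functions gives
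\begin{equation}\label{eq:rec}
v_t=p_t(M)v_0-\sum_{u<t}q_{t-u}(M)\,\xi_u .
\end{equation}
We have $h^{-1/\alpha}\le e\,h^{-1/2}$. By Ky Fan's maximum principle, $\tr(\Pi M^{1/2})\le\Sigma_\mu/\sqrt\mu$. Lemma~\ref{lem:filter} and orthogonality of martingale differences now yield
\[
\sum_{t<J}\E\|v_t\|^2\le C\delta^{-2}\sqrt\mu\,\|v_0\|^2+\frac{C\delta^{-2}\Sigma_\mu}{b\sqrt\mu}\sum_{t<J}\big(\E\|v_t\|^2+\|v_0\|^2\big).
\]
For large $C_4$ this implies $\frac1J\sum_{t<J}\E\|v_t\|^2\le\|v_0\|^2/4$. By convexity, an epoch divides the expected objective gap by $4$.

Now round every transmitted number to a multiple of $\zeta$. Since $M\succeq hI$, the effect is to add to each $\xi_u$ in (\ref{eq:rec}) a vector of mean squared norm at most $\zeta^2\mathrm{poly}$. The $\xi_u$, defined from the actual iterates, keep the properties above. Using $\|u+u'\|^2\le2\|u\|^2+2\|u'\|^2$ and enlarging $C_4$, we obtain
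\[
\frac1J\sum_{t<J}\E\|v_t\|^2\le\frac{\|v_0\|^2}4+\zeta^2\,\mathrm{poly}.
\]
At $w=0$ the gap is at most $1/2$. Take $\zeta=\epsilon/\mathrm{poly}$ and run $O(\log(2/\epsilon))$ epochs. The expected gap is then at most $\epsilon/20$, so the gap is at most $\epsilon$ with probability $0.95$.

The last display also bounds the second moment of every transmitted number by poly. By Markov's inequality, with probability $0.99$ all these numbers fit in words of $\tO(1)$ bits. We fix this word length and count an overflow as a failure.
\end{proof}

To finish, put $k=r_\mu$ and apply Lemmas~\ref{lem:pre} and~\ref{lem:solve} in one of two ways.

First take $\bar A=A$ and $s=d_\mu$. Since $k\sqrt\mu\le\Sigma_\mu$, the cost is $\tO(\Phi_\mu+r_\mu d_\mu/B)$.

Alternatively, let each machine replace $A_j$ by its best rank-$k$ approximation $\bar A_j$. Singular values of a submatrix do not exceed those of the matrix, so $\|A_j-\bar A_j\|^2\le\sigma_{k+1}\le\mu$. Hence $\|A-\bar A\|^2\le m\mu$, and $\bar A$ has rank at most $s=\min\{n,mk\}$. Apply the lemmas with $m\mu$ in place of $\mu$. Since $\Sigma_{m\mu}\le\sqrt m\,\Sigma_\mu$, the cost is $\tO(m\Phi_\mu)$. \qed

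\subsection{Proof of Corollaries \ref{cor:tight} and \ref{cor:ext}}
\begin{proof}[Proof of Corollary~\ref{cor:tight}]
Case (a) is immediate. For (b), a constant profile has $r_\mu\in\{0,n\}$, so $r_\mu d_\mu\le r_\mu^2$. If $i\sigma_i$ is non-increasing, then $\sigma_i/\mu\le(r_\mu+1)/i$ for $i>r_\mu$. Hence $r_\mu d_\mu=O(r_\mu^2\log n)$.

For (c), let $\Sigma^*=\sum_{i\le n}\min\{i,\sqrt{\kappa_i}\}$. Splitting this sum at $r_\mu$ gives $\Sigma^*\le r_\mu^2+\sqrt2\,\Sigma_\mu$ for every $\mu$, so $\Phi=\Omega(\Sigma^*/B)$. Conversely, let $k$ be the largest index with $\sigma_k\ge k^2$, and take $\mu=(k+1)^2$. Then $r_\mu\le k<\sqrt\mu$ and $k(k+1)/2\le\Sigma^*$, and $\Sigma_\mu\le2\Sigma^*$. Also $r_\mu d_\mu\le\sqrt\mu\,d_\mu\le\Sigma_\mu$. Thus $\Phi_\mu+r_\mu d_\mu/B=O(\Sigma^*)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ext}]
(a) For the upper bound, solve (\ref{eq:f}) for $(A/\sqrt\epsilon,\,y/\sqrt\epsilon)$ to accuracy $1/2$. By the promise, the result is an $\epsilon$-minimizer of the original objective. The proof of Lemma~\ref{lem:solve} used $\|y\|\le1$ only to bound the initial gap, which is now at most $1+\sigma_1/\epsilon$.

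For the lower bound, $\psi_0\le2$ needs no argument. For $k\ge1$, use the same matrix $\gamma M$ with $T=\min\{k,\sqrt{\sigma_k/\epsilon}\}/\ell^3$, and take $y=\gamma e_1/\sqrt{3qT}$. Under the promise of Theorem~\ref{thm:core}, the minimizer $\bar w=M^{-1}e_1/\sqrt{3qT}$ has $\|\bar w\|\le1$ and $\|\bar w^{[1]}\|^2\ge1/(12q)$. An $\epsilon$-minimizer satisfies
\[
\|\hat w-\bar w\|^2\le2\epsilon(qT/\gamma)^2\le8q^2/\ell^6\le\|\bar w^{[1]}\|^2/16 .
\]
The rest of the proof is unchanged.

(b) The machines publish $g=A^Ty$ with one sum of $d$ numbers. The matrix $A^T$ is partitioned by columns, so Theorem~\ref{thm:upper}, after normalizing $g$, approximates $v=(AA^T+I)^{-1}Ag$. One more sum gives $w^*=g-A^Tv$. These linear maps amplify errors by a factor of at most poly.

For the lower bound, each block of rows of $M$ also depends on only one $U_j$, so the case $k\ge1$ carries over. For $k=0$, give machine $2$ the single row $u^T/\sqrt d$ with $u\in\{\pm1\}^d$ and label $1$. Then $w^*=u/(2\sqrt d)$. Machine $1$ recovers $u$ from its output, which requires $\Omega(d)$ bits.
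\end{proof}

\section{Conclusion}
The round complexity of distributed least squares is described by a single formula in the spectrum and the bandwidth. A protocol can remove the top $k$ eigenvalues for about $k^2$ bits. It then pays for the largest remaining eigenvalue in rounds, and for every remaining eigenvalue in bits. The non-incremental and incremental rates of \cite{CLZ} are the values of this formula for a flat spectrum, at vector and at scalar bandwidth.

Several cases remain open. Theorem~\ref{thm:lower} says nothing useful for a small constant number of machines. For polynomially many machines and slowly decaying spectra, our bounds can differ by a factor of up to $m$. We have not determined the logarithmic factors, including the exact dependence on $\log(1/\epsilon)$. Finally, we do not know whether the upper bound extends to losses whose curvature can vanish, such as the squared hinge loss.

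\end{document}
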